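# On the regret of Bayes-UCB: a gap-uniform bound for Bernoulli rewards and an exact expansion in one-parameter exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaufmann, Cappé and Garivier proved that Bayes-UCB, run on Bernoulli arms with posterior quantiles of order $1-1/(t(\log n)^c)$ and $c\ge5$, reaches the Lai–Robbins bound up to $o(\log n)$. We sharpen this theorem in two ways. First, for Bernoulli means at most $1-\delta$, uniform priors and any $c\ge0$, we give a second-order bound whose constant depends on $\delta$ only. It holds at every horizon $n\ge3$, whatever the gaps and the number of arms. Second, for a fixed problem in a one-parameter exponential family, with proper priors having continuous positive densities, we compute the regret up to $o(1)$. This holds for every $c>-1$, provided that ties go to a least drawn arm when $c<0$. The constant term is explicit, and it carries a periodic correction when the log-likelihood ratio is arithmetic. Both results come from comparing the number of draws of an arm with the length of a sequential test run on that arm alone.

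## 1 Two questions on the regret of Bayes-UCB

A bandit problem consists of $K$ independent arms. The successive draws of arm $j$ return i.i.d. rewards $(Y_{j,s})_{s\ge1}$ with law $\nu_{\theta_j}$, whose mean $\mu_j$ increases with the real parameter $\theta_j$. We assume that arm 1 is optimal, possibly along with others, and write $\theta^*=\theta_1$, $\mu^*=\mu_1$ and $\Delta_j=\mu^*-\mu_j$. If $N_t(j)$ counts the draws of arm $j$ in the first $t$ rounds, the regret at horizon $n$ is

$$R_n=\sum_{j}\Delta_j\,\mathbb E[N_n(j)].$$

Let $d_j=KL(\nu_{\theta_j},\nu_{\theta^*})$. By Lai and Robbins [12], a strategy with subpolynomial regret on all problems satisfies $d_j\,\mathbb E[N_n(j)]\ge(1-o(1))\log n$ for every suboptimal arm $j$.

**The algorithm.** Each arm receives a prior $\pi_j$ with a positive density, and we fix a positive nondecreasing function $f$. At round $t$, the index $q_j(t)$ is the quantile of order $1-1/f(t)$ of the posterior of arm $j$ after $t-1$ rounds. When $f(t)\le1$, it is the left end of the parameter interval. Bayes-UCB draws an arm with the largest index, and ties are broken arbitrarily unless stated otherwise. An increasing change of parameter does not affect the algorithm.

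**Earlier analyses.** Kaufmann, Cappé and Garivier [9, 10] take $f(t)=t(\log n)^c$. For Bernoulli rewards, uniform priors and $c\ge5$, they prove that

$$d_j\,\mathbb E[N_n(j)]\le(1+\epsilon)\log n+o_{\epsilon,c}(\log n).$$

This leaves out $c=0$, the value preferred in the simulations of [10]. Kaufmann [8] obtains the same conclusion in exponential families for $f(t)=t(\log t)^c$ and $c\ge7$, after clipping the empirical means to a known compact interval.

Second-order bounds exist for other policies. For rewards in $[0,1]$, a negative $\log\log n$ term was obtained for IMED by Honda and Takemura [7], and for KL-UCB-Switch by Garivier, Hadiji, Ménard and Stoltz [3]. On Bernoulli arms, the bound of [3] reads $d_j\mathbb E[N_n(j)]\le\log n-\log\log n+O(1)$. Its remainder depends on the problem, and it is stated for $n\ge K/\min\{1-\mu^*,(\Delta_j/9)^{12}\}$. For Gaussian rewards, Fan and Glynn [2] show that the suboptimal arms of UCB and Thompson sampling decouple at the scale of the central limit theorem. Han, Khamaru and Zhang [5] identify the leading term of the regret of UCB.

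**Finite horizon or exact asymptotics?** The first question is whether the Lai–Robbins constant is valid before the asymptotic regime sets in. For Bernoulli arms with $\mu^*\le1-\delta$, uniform priors and $f(t)\ge t$, Theorem 1 gives

$$d_j\,\mathbb E[N_n(j)]\le \log f(n)-\tfrac12\log\Big(1+\frac{\mu_j}{\mu^*}\log f(n)\Big)+C(\delta)$$

for all $n$, all $K$ and all gaps.

The second question is what the regret actually equals. For a fixed problem in a one-parameter exponential family and proper priors with continuous positive densities, Theorem 2 gives

$$d_j\,\mathbb E[N_n(j)]=\log n+(c-\tfrac12)\log\log n+\text{an explicit bounded term}+o(1).$$

No clipping is needed. The theorem covers $f(t)=t(\log n)^c$ for $c>-1$, with a tie-breaking rule when $c<0$. It also covers $f(t)=t(\log t)^c$ for $c\ge0$, and for every real $c$ if the rewards are Bernoulli. For $c<-1/2$, the second term is smaller than that of the bound of [3]. We know of no published expansion of this precision for an upper confidence bound policy.

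## 2 Looking at one arm at a time

Throughout, the rewards belong to a one-parameter exponential family and $j$ is a suboptimal arm. Let $p_{i,s}(x)$ be the posterior probability that the parameter of arm $i$ is at least $x$, given its first $s$ rewards. For $x$ interior to the parameter interval,

$$q_i(t)\ge x\iff p_{i,N_{t-1}(i)}(x)\ge1/f(t).\tag{1}$$

We use three random variables, each of which depends on a single arm:

$$\tau_i(x,\ell)=\inf\{s\ge0:p_{i,s}(x)<e^{-\ell}\},\qquad U_i(x,\ell)=\#\{s\ge0:p_{i,s}(x)\ge e^{-\ell}\},$$

$$M(x)=\sup_{s\ge0}\frac1{p_{1,s}(x)}.$$

We have $\tau_i\le U_i$, and both are nonincreasing in $x$ and nondecreasing in $\ell$. The variable $M(x)$ controls how long the index of the best arm can stay below $x$. This waiting-time viewpoint comes from Honda and Takemura [7] (see also [6]). Inverse posterior probabilities play a similar role in the analysis of Thompson sampling by Agrawal and Goyal [1].

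**Lemma 1.** *Let $x_0\le x_1$ and $\tau=\tau_j(x_1,\log f(n))$. Let $W\ge0$ be a random variable such that $q_1(t)\ge x_0$ for all $W<t\le n$. Then*

$$N_t(j)\le W+U_j(x_0,\log f(t))\qquad(t\le n).$$

*Moreover, if $N_n(j)>\tau$, there is a round $t\in(\tau,n]$ such that*

$$f(t)<M(x_1)\quad\text{and}\quad\tau<W+U_j(x_0,\log f(t)).$$

*Proof.* If arm $j$ is drawn at a round $t'\in(W,t]$, then $q_j(t')\ge x_0$. By (1), its current sample size $s$ satisfies $p_{j,s}(x_0)\ge1/f(t)$. Distinct draws have distinct sample sizes, which proves the first claim.

For the second, let $t$ be the round of draw number $\tau+1$ of arm $j$. By (1), $q_1(t)\le q_j(t)<x_1$, so $M(x_1)>f(t)$. The first claim applies with $N_t(j)=\tau+1$. ∎

We bound the frequentist tail of $M(x)$ by a Bayesian computation. Let $\bar{\mathbb P}$ be the law under which the parameter $\vartheta$ of arm 1 is drawn from $\pi_1$.

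**Lemma 2.** *Let $x\le y<\theta^*$, $u>0$ and $T=\inf\{s:p_{1,s}(x)<1/u\}$. Then*

$$\pi_1([y,\theta^*])\,\mathbb P(M(x)>u)\le\bar{\mathbb E}\big[p_{1,T}(y);\,T<\infty\big].$$

*Proof.* Since $\{T=s\}$ depends on the first $s$ rewards, the right side equals $\bar{\mathbb P}(\vartheta\ge y,T<\infty)$. By the monotone likelihood ratio property, $p_{1,s}(x)$ is nondecreasing in the sum of the rewards, and the rewards are stochastically increasing in the parameter. The probability of $\{T<\infty\}=\{M(x)>u\}$ is therefore nonincreasing in the parameter. It remains to integrate over $\vartheta\in[y,\theta^*]$. ∎

## 3 A bound for every horizon: the Bernoulli case

In this section the parameter is the mean, the priors are uniform, and $d(a,b)=KL(\mathcal B(a),\mathcal B(b))$. We fix $\delta\in(0,1)$, and $C$ denotes constants that depend on $\delta$ only. For $0\le a<b<1$, we have the standard inequalities

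$$\min\{d(a,b),d(b,a)\}\ge\frac{(b-a)^2}{2b},\qquad d(a,b)\le\frac{(b-a)^2}{b(1-b)}.\tag{2}$$

As in [9], we use the link between Beta and binomial laws. After $k$ successes in $s$ draws,

$$p_{i,s}(x)=\mathbb P(\mathrm{Bin}(s+1,x)\le k).\tag{3}$$

**Bounding the quantile of the best arm.** The following inequality covers all sample sizes at once, without a union bound.

**Lemma 3.** *Let $0<x<\mu^*$ and $\varepsilon=\mu^*-x$. For $u\ge2$,*

$$\mathbb P(M(x)>u)\le\frac{4x}{\varepsilon}\,u^{-1-\varepsilon/(2x)}.$$

*In particular, $\mathbb E[M(x)]\le2+8x^2/\varepsilon^2$.*

*Proof.* Let $y=x+\varepsilon/2$. The posterior density is log-concave, so its survival function $p_{1,s}$ is log-concave too. Since $p_{1,s}(0)=1$, this gives $p_{1,s}(y)\le p_{1,s}(x)^{y/x}$. By Lemma 2,

$$\frac\varepsilon2\,\mathbb P(M(x)>u)\le u^{-y/x}\,\bar{\mathbb P}(T<\infty).$$

Furthermore, $x\ge\bar{\mathbb P}(\vartheta<x,T<\infty)\ge(1-1/u)\,\bar{\mathbb P}(T<\infty)$, so $\bar{\mathbb P}(T<\infty)\le2x$. This proves the tail bound, and integration gives the mean. ∎

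**Bounding the quantile of a suboptimal arm.** The second-order term comes from Wald's identity and a deterministic estimate of the binomial tail.

**Lemma 4.** *Let $\mu=\mu_j<x\le1-\delta$, $m_x=x/(x-\mu)^2$ and $\ell\ge0$. Then*

$$\mathbb E\big[(U_j(x,\ell)-8m_x\ell)^+\big]\le9m_x,\tag{4}$$

$$d(\mu,x)\,\mathbb E[\tau_j(x,\ell)]\le\ell-\tfrac12\log(1+\ell\mu/x)+C.\tag{5}$$

*Proof.* If the empirical mean of $s\ge1$ rewards is at most $(\mu+x)/2$, then (2), (3) and Chernoff's inequality give $p_{j,s}(x)\le e^{-s/(8m_x)}$. The opposite event has probability at most $e^{-s/(8m_x)}$. Summing over $s$ bounds the left side of (4) by $1+8m_x\le9m_x$.

In particular, $\tau=\tau_j(x,\ell)$ is integrable. The event $\{\tau=0\}$ is deterministic, and (5) is trivial on it, so we assume $\tau\ge1$. Let $Z_s$ be the log-likelihood ratio of $\mu$ against $x$ after $s$ rewards. Wald's identity gives $d(\mu,x)\mathbb E[\tau]=\mathbb E[Z_\tau]$. With $\alpha=\mu/x$, it suffices to show that almost surely

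$$Z_\tau\le\ell-\tfrac12\log(1+\alpha\ell)+C.\tag{6}$$

Let $k$ be the number of successes among the first $\tau-1$ rewards, and set $z=k/\tau$ and $D=\tau d(z,x)$. Replacing the last reward by a failure can only increase $Z_\tau$, so

$$Z_\tau\le D-\tau d(z,\mu).$$

If $z\ge x$, this is nonpositive and (6) holds. Suppose that $z<x$. By the definition of $\tau$ and (3), a $\mathrm{Bin}(\tau,x)$ variable is at most $k$ with probability at least $e^{-\ell}$. Chernoff's inequality then gives $D\le\ell$. There are three cases.

- If $D\le\ell/2$, then (6) follows from $\log(1+\alpha\ell)\le\ell$.

- If $z\le\mu/2$, then (2) gives $d(z,\mu)\ge\mu/8$ and $d(z,x)\le x/\delta$. Hence $Z_\tau\le(1-\delta\alpha/8)D\le\ell-\delta\alpha\ell/8$, which implies (6).

- Otherwise $D>\ell/2$ and $\mu/2<z<x$, so $1\le k<\tau$. Going down from $k$, successive binomial probabilities have ratio at most $z(1-x)/(x(1-z))$. By Stirling's formula, the probability of $k$ is at most $e^{-D}(2\pi\tau z(1-z))^{-1/2}$. Summing the geometric series gives
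$$e^{-\ell}\le e^{-D}\frac{x}{(x-z)\sqrt{\tau z}}.$$
By (2), $\tau z(x-z)^2/x^2\ge\delta Dz/x\ge\delta\alpha\ell/4$. Together with $D\le\ell$, this yields $D\le\ell-\frac12\log\max(1,\delta\alpha\ell/4)$, which implies (6). ∎

**Theorem 1.** *For every $\delta\in(0,1)$ there is a constant $C(\delta)$ with the following property. Run Bayes-UCB with uniform priors and a nondecreasing $f$ such that $f(t)\ge t$. For every horizon $n$, every number of arms, all Bernoulli means in $[0,1-\delta]$ and every suboptimal arm $j$,*

$$\mathbb E[N_n(j)]\le\frac{\log f(n)-\frac12\log\big(1+\frac{\mu_j}{\mu^*}\log f(n)\big)+C(\delta)}{d(\mu_j,\mu^*)}.$$

*This applies to $f(t)=t(\log n)^c$ for all $c\ge0$ and $n\ge3$.*

*Proof.* Write $\lambda=\log f(n)$, $\Delta=\Delta_j$ and $m=\mu^*/\Delta^2\ge1$. By (2), $\delta m\le1/d_j\le2m$, so an additive error $Cm$ is acceptable. Since $N_n(j)\le n\le e^\lambda$, we may assume that $m\le e^\lambda$ and that $\lambda$ exceeds any given constant depending on $\delta$. Set

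$$x_0=\mu^*-\frac\Delta2,\quad x_1=\mu^*-\frac\Delta\lambda,\quad\tau=\tau_j(x_1,\lambda),\quad W=M(x_0),\quad U(\ell)=U_j(x_0,\ell).$$

*Step 1: the main term.* We have

$$d_j-d(\mu_j,x_1)=\int_{x_1}^{\mu^*}\frac{v-\mu_j}{v(1-v)}\,dv\le\frac1{\delta m\lambda}\le\frac{2d_j}{\delta\lambda}.$$

Hence (5) gives $d_j\mathbb E[\tau]\le\lambda-\frac12\log(1+\lambda\mu_j/\mu^*)+C$.

*Step 2: the excess draws.* Since $f(t)\ge t$, the variable $W$ satisfies the assumption of Lemma 1. Lemmas 3 and 4 give, for $\ell\ge0$ and $u\ge2$,

$$\mathbb E[W]\le34m,\qquad\mathbb E[(U(\ell)-32m\ell)^+]\le36m,\qquad\mathbb P(M(x_1)>u)\le\frac{4\lambda\sqrt m}{u}.\tag{7}$$

Let $B=\{N_n(j)>\tau\}$. By Lemma 1,

$$\mathbb E[(N_n(j)-\tau)^+]\le\mathbb E[(W+U(\lambda))\mathbf 1_B]\le70m+32m\lambda\,\mathbb P(B).$$

It remains to prove that $\mathbb P(B)\le C/\lambda$.

*Step 3: the probability of $B$.* Let $s_0=\delta m\lambda/4$ and $\ell=\delta\lambda/512$, so that $32m\ell=s_0/4$. Suppose that $B$ holds with $\tau>s_0$, $W\le s_0/2$ and $U(\ell)\le s_0/2$. The round $t$ given by Lemma 1 then satisfies both $f(t)>e^\ell$ and $f(t)\ge t>s_0$. Therefore

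$$B\subset\{W>s_0/2\}\cup\{U(\ell)>s_0/2\}\cup\{M(x_1)>(e^\ell s_0)^{1/2}\}\cup\{\tau\le s_0\}.$$

By (7) and Markov's inequality, the first two events have probability at most $C/\lambda$. By (7), the third has probability at most $8\sqrt{\lambda/\delta}\,e^{-\ell/2}\le C/\lambda$.

The last event depends on the first $\lfloor s_0\rfloor$ rewards of arm $j$. If these had mean $\mu^*$, its probability would be at most $\mathbb P(M(x_1)>e^\lambda)\le4\lambda e^{-\lambda/2}$. Under that law, the likelihood ratio of $\mu_j$ against $\mu^*$ has second moment

$$\Big(1+\frac{\Delta^2}{\mu^*(1-\mu^*)}\Big)^{\lfloor s_0\rfloor}\le e^{s_0/(\delta m)}=e^{\lambda/4}.$$

The Cauchy–Schwarz inequality gives $\mathbb P(\tau\le s_0)\le2\sqrt\lambda\,e^{-\lambda/8}\le C/\lambda$. ∎

**Corollary.** *Under the assumptions of Theorem 1, with $f(t)=t$, there is a constant $C'(\delta)$ such that for every $n$,*

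$$R_n\le\sum_{j:\Delta_j>0}\frac{\Delta_j}{d_j}\log n+C'(\delta)K.$$

*Proof.* If $\mu_j<\mu^*/2$, then $d_j\ge\Delta_j/4$ by (2), so the constant of Theorem 1 costs at most $4C(\delta)$ in regret. If $\mu_j\ge\mu^*/2$, the negative term cancels that constant once $n\ge n_0(\delta)$. For smaller $n$, we use $N_n(j)\le n_0(\delta)$. ∎

## 4 An exact expansion: exponential families

Now $\nu_\theta(dy)=e^{\theta y-b(\theta)}\xi(dy)$, where $\theta$ ranges over an open interval $\Theta$ and $b''>0$. Each prior $\pi_i$ is a probability measure with a continuous positive density $w_i$ on $\Theta$. The problem is fixed, and the constants $C,\kappa>0$ may now depend on it and on the priors. For the arm under consideration, $S_s$ is the sum of the first $s$ rewards and $L_s(u)=e^{uS_s-sb(u)}$ is the likelihood.

**Posterior tails without clipping.** Let $u_0<u_1<u_2$ and $g=(b'(u_1)-b'(u_0))(u_2-u_1)$. If $S_s\le sb'(u_0)$, then $\log L_s$ is nonincreasing to the right of $u_0$ and drops by at least $sg$ between $u_1$ and $u_2$. In that case,

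$$\sup_{u\ge u_2}L_s(u)\le\frac{e^{-sg}}{\pi_i([u_0,u_1])}\int_{u_0}^{u_1}L_s\,d\pi_i.\tag{8}$$

**Lemma 5.** *(i) Fix an arm $i$ and $\varepsilon_0>0$ with $\theta_i+\varepsilon_0\in\Theta$. For $0<\varepsilon\le\varepsilon_0$ and $\ell\ge1$,*

$$U_i(\theta_i+\varepsilon,\ell)\le C\varepsilon^{-3}\ell+J_\varepsilon,\qquad\text{where }\|J_\varepsilon\|_2\le C\varepsilon^{-2}.$$

*(ii) Fix $x<\theta^*$. There are variables $\Gamma_s\ge0$ such that*

$$1/p_{1,s}(x)\le C+\Gamma_s,\qquad\mathbb E[\Gamma_s]\le Ce^{-\kappa s}.$$

*In particular, $\mathbb E[M(x)]<\infty$. For Bernoulli rewards, $\mathbb E[M(x)^{1+\gamma}]<\infty$ for some $\gamma>0$.*

*Proof.* (i) Take $u_0=\theta_i+\varepsilon/4$, $u_1=\theta_i+\varepsilon/2$ and $u_2=\theta_i+\varepsilon$. When $S_s\le sb'(u_0)$, inequality (8) gives $p_{i,s}(u_2)\le C\varepsilon^{-1}e^{-\kappa s\varepsilon^2}$. This is below $e^{-\ell}$ for all but $C\varepsilon^{-3}\ell$ values of $s$. Let $J_\varepsilon$ count the $s$ with $S_s>sb'(u_0)$. Each of these events has probability at most $e^{-\kappa s\varepsilon^2}$ by Chernoff's inequality, and the triangle inequality in $L^2$ bounds $\|J_\varepsilon\|_2$.

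(ii) Take $x<u_0<u_1<u_2=\theta^*$. We have

$$\frac1{p_{1,s}(x)}-1=\frac{\int_{v<x}L_s(v)\,\pi_1(dv)}{\int_{v\ge x}L_s(v)\,\pi_1(dv)}.$$

If $S_s>sb'(u_0)$, then $L_s$ increases up to $u_0$, and this ratio is at most $1/\pi_1([x,u_0])$. Let $\Gamma_s$ be the ratio multiplied by $\mathbf 1\{S_s\le sb'(u_0)\}$. By (8),

$$\mathbb E[\Gamma_s]=\int\Gamma_sL_s(\theta^*)\,d\xi^{\otimes s}\le Ce^{-sg}\int_{v<x}\Big(\int L_s(v)\,d\xi^{\otimes s}\Big)\pi_1(dv)\le Ce^{-sg}.$$

For Bernoulli rewards, the probability of a sample is at most 1 for every parameter, and at least $\kappa^s$ on $[u_0,u_1]$. So $\Gamma_s\le C^{s+1}$, and $\sum_s\|\Gamma_s\|_{1+\gamma}$ is finite for small $\gamma$. ∎

**The length of a one-armed test.** Consider the random walk $Z_s=\log(L_s(\theta_j)/L_s(\theta^*))$ built from arm $j$. Its drift is $d_j$. Let $H$ be its first strictly positive value, let $V_j=b''(\theta_j)$, and set

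$$\rho_j=\frac{\mathbb E[H^2]}{2\,\mathbb E[H]},\qquad\beta_j=\log\Bigg(\frac{w_j(\theta^*)}{w_j(\theta_j)\,\Delta_j}\sqrt{\frac{d_jV_j}{2\pi}}\Bigg).$$

The walk is *arithmetic with span $h$* if $h>0$ is the largest number such that $Z_1\in h\mathbb Z$ almost surely. In that case let $\psi(u)=h/2-h\{u/h\}$, where $\{\cdot\}$ is the fractional part. Otherwise let $\psi=0$. With $\mathcal N$ a standard normal variable, define

$$\Phi_j(a)=\mathbb E\big[\psi(a-\mathcal N^2/2)\big].$$

In the arithmetic case, $\Phi_j$ is continuous and $h$-periodic. It is not constant, since its $k$-th Fourier coefficient is that of $\psi$ multiplied by $(1+2\pi ik/h)^{-1/2}$.

We use one classical result, valid for any walk with positive drift and finite variance [4, Chapter 3]. Let $r(u)$ be the expectation of $Z_s-u$ at the first $s\ge0$ with $Z_s>u$. Then $r(u)=-u$ for $u<0$, the function $r$ is bounded on $[0,\infty)$, and

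$$r(u)-\rho_j-\psi(u)\to0\qquad(u\to\infty).\tag{9}$$

The next lemma adapts the analysis of mixture tests by Pollak and Siegmund [15] and Lai and Siegmund [13]; see Lalley [14] for lattice walks. We give a direct proof because we need a moving threshold and both types of walk.

**Lemma 6.** *Let $a(\lambda)=\lambda-\frac12\log\lambda+\beta_j$. As $\lambda\to\infty$, uniformly in $|x-\theta^*|\le\lambda^{-2}$, the variable $\tau=\tau_j(x,\lambda)$ satisfies*

$$d_j\,\mathbb E[\tau]=a(\lambda)-\tfrac12+\rho_j+\Phi_j(a(\lambda))+o(1).$$

*Moreover, $\|\tau\|_2=O(\lambda)$ and $\mathbb P(\tau<\lambda/(2d_j))=o(1/\lambda)$.*

*Proof.* We drop the index $j$. The bound on $\|\tau\|_2$ follows from $\tau\le U((\theta+\theta^*)/2,\lambda)$ and Lemma 5(i).

*Step 1: a good event.* Let $D_s=S_s-sb'(\theta)$, so that $Z_s=sd-(\theta^*-\theta)D_s$. Let $Q_s=\int L_s\,d\pi/L_s(\theta)$, a nonnegative martingale with mean 1. Set $s_0=\lfloor\lambda/d-\lambda^{0.6}\rfloor$ and $s_1=\lceil\lambda/d+\lambda^{0.6}\rceil$. Let $A$ be the event on which

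$$\max_{s\le s_1}|D_s|\le\lambda^{0.55},\qquad\max_{s_0\le s\le s_1}|D_s-D_{s_0}|\le\lambda^{0.35},\qquad\sup_s\log Q_s\le\lambda^{0.55}.$$

The maximal inequality, applied to $Q_s$ and to the exponential martingales of $D_s$, gives $\mathbb P(A^c)\le Ce^{-\kappa\lambda^{0.1}}$. The estimates of Steps 2 and 3 are uniform on $A$. They use the expansions

$$\log\frac{L_s(\theta+v)}{L_s(\theta)}=vD_s-\frac{sVv^2}2+O(s|v|^3),\qquad\log\frac{L_s(\theta^*+v)}{L_s(\theta^*)}=v(D_s-s\Delta)+O(sv^2).\tag{10}$$

Both left sides are concave in $v$ and vanish at 0.

*Step 2: no early stopping.* For $s<s_0$, the second expression in (10) is bounded on $1/\lambda\le v\le2/\lambda$. Hence $\int_{u\ge x}L_s\,d\pi\ge\kappa L_s(\theta^*)/\lambda$, and

$$-\log p_s(x)\le Z_s+\log Q_s+\log(\lambda/\kappa)\le\lambda-d\lambda^{0.6}+O(\lambda^{0.55})<\lambda.$$

So $\tau\ge s_0$ on $A$, which proves the last claim of the lemma.

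*Step 3: Laplace's method.* Let $s_0\le s\le s_1$. On $|v|\le\lambda^{-0.4}$, the remainder in the first expansion is $o(1)$, and the quadratic part is maximal at $v=O(\lambda^{-0.45})$. Outside this range, concavity bounds the log-likelihood ratio by $-\kappa\lambda^{0.2}$. Since $\pi$ is a probability measure,

$$\int L_s\,d\pi=(1+o(1))\,L_s(\theta)\,w(\theta)\sqrt{\frac{2\pi}{sV}}\;e^{D_s^2/(2sV)}.$$

On $x-\theta^*\le v\le\lambda^{-0.6}$, the second expression in (10) equals $-s\Delta v+o(1)$. For larger $v$, it is at most $-\kappa\lambda^{0.4}$. Therefore

$$\int_{u\ge x}L_s\,d\pi=(1+o(1))\,\frac{L_s(\theta^*)\,w(\theta^*)}{s\Delta}.$$

Let $G=D_{s_0}/\sqrt{s_0V}$. On $A$, we have $D_s^2/(sV)=G^2+O(\lambda^{-0.1})$. Taking the ratio of the two integrals and using $s\sim\lambda/d$, we obtain

$$-\log p_s(x)-\lambda=Z_s+G^2/2-a(\lambda)+o(1)\qquad(s_0\le s\le s_1).\tag{11}$$

*Step 4: the overshoot.* Define the stopping time $T(a)=\inf\{s\ge s_0:Z_s>a-G^2/2\}$ and fix $\eta>0$. On $A$, we have $Z_{s_1}\ge\lambda+d\lambda^{0.6}-O(\lambda^{0.55})$. With (11), this shows that on $A$, for large $\lambda$,

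$$T(a(\lambda)-\eta)\le\tau\le T(a(\lambda)+\eta)\le s_1.$$

Let $a=a(\lambda)\pm\eta$. For $s\ge s_0$, we have $\mathbb P(T(a)>s)\le e^{a/2}\,\mathbb E[e^{-Z_1/2}]^s$, where $\mathbb E[e^{-Z_1/2}]<1$. Thus $\|T(a)\|_2=O(\lambda)$, and $A^c$ contributes $o(1)$ to the expectations of $T(a)$ and $\tau$. Wald's identity, the Markov property at $s_0$ and $\mathbb E[G^2]=1$ give

$$d\,\mathbb E[T(a)]=a-\tfrac12+\mathbb E\big[r(a-G^2/2-Z_{s_0})\big].$$

On $A$, the argument of $r$ tends to infinity uniformly, so (9) applies. The contribution of $A^c$ is again $o(1)$, because $r(u)\le C+|u|$ and the argument is $O(\lambda)$ in $L^2$. Shifting by $Z_{s_0}$ does not change $\psi$. The last expectation is therefore $\rho+\mathbb E[\psi(a-G^2/2)]+o(1)$.

Finally, $\mathbb E[\psi(a-G^2/2)]-\Phi(a)\to0$. In the arithmetic case, it is enough to check this along sequences on which $a$ converges modulo $h$. There it follows from the central limit theorem for $G$, since $\psi$ is bounded and has countably many discontinuities. We conclude by letting $\eta\to0$, as $\Phi$ is uniformly continuous. ∎

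**Back to the bandit game.** We now show that the interaction between the arms has a vanishing effect.

**Theorem 2.** *Fix a problem $(\theta_1,\dots,\theta_K)\in\Theta^K$ and proper priors with continuous positive densities. Assume one of the following.*

*(a) $f(t)=t(\log n)^c$ with $c>-1$. If $c<0$, ties are broken in favour of a least drawn arm.*

*(b) $f$ is positive, nondecreasing and independent of $n$, and $f(t)=t(\log t)^c$ for all large $t$. Either $c\ge0$, or the rewards are Bernoulli and $c$ is any real number.*

*Then, for every suboptimal arm $j$, as $n\to\infty$,*

$$\mathbb E\big|N_n(j)-\tau_j(\theta^*,\log f(n))\big|\to0.$$

*Moreover, with $a_n=\log n+(c-\frac12)\log\log n+\beta_j$,*

$$\mathbb E[N_n(j)]=\frac{a_n-\frac12+\rho_j+\Phi_j(a_n)}{d_j}+o(1).$$

*Proof.* Let $\lambda=\log f(n)$ and $\lambda'=\log f(n-\lceil\sqrt n\rceil)=\lambda-o(1)$. Set $\varepsilon=\lambda^{-2}$, $x_0=(\theta_j+\theta^*)/2$, and

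$$\tau^-=\tau_j(\theta^*+\varepsilon,\lambda')\ \le\ \tau_j(\theta^*,\lambda)\ \le\ \tau^+=\tau_j(\theta^*-\varepsilon,\lambda).$$

By Lemma 6, all three expectations have the announced expansion, so $\mathbb E[\tau^+-\tau^-]\to0$. It remains to show that $\mathbb E[(N_n(j)-\tau^+)^+]$ and $\mathbb E[(\tau^--N_n(j))^+]$ tend to 0.

*Step 1: the waiting time.* We construct $W$ as in Lemma 1 such that

$$\mathbb E[(W-\eta\lambda)^+]\to0\quad\text{for every }\eta>0.\tag{12}$$

If $c\ge0$, then $f(t)\ge t$ beyond a fixed round $t_0$, and we take $W=t_0+M(x_0)$. In case (b) with Bernoulli rewards, $f(t)\ge t^{1/(1+\gamma)}$ beyond a fixed $t_0$, and we take $W=t_0+M(x_0)^{1+\gamma}$. In both cases $W$ does not depend on $n$ and is integrable by Lemma 5(ii), so (12) holds.

In case (a) with $c<0$, let $n_0=(\log n)^{-c}=o(\lambda)$. All indices are equal during the first $\lfloor n_0\rfloor$ rounds, so arm 1 is drawn at least $k=\lfloor n_0/K\rfloor$ times in them. We take $W=n_0\sup_{s\ge k}1/p_{1,s}(x_0)$. By Lemma 5(ii), $\mathbb E[(W-Cn_0)^+]\le Cn_0e^{-\kappa k}\to0$, which gives (12).

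*Step 2: too many draws.* Let $B=\{N_n(j)>\tau^+\}$. We apply Lemma 1 with $x_1=\theta^*-\varepsilon$ and distinguish whether $f(t)>\lambda^4$. This shows that $B$ is contained in

$$\{M(\theta^*-\varepsilon)>\lambda^4\}\cup\Big\{\tau^+<\frac\lambda{2d_j}\Big\}\cup\Big\{W>\frac\lambda{4d_j}\Big\}\cup\Big\{U_j(x_0,4\log\lambda)>\frac\lambda{4d_j}\Big\}.$$

By Lemma 2 with $y=x$, the first event has probability at most $C/(\varepsilon\lambda^4)=C\lambda^{-2}$. The other three have probability $o(1/\lambda)$, by Lemma 6, (12) and Lemma 5(i) respectively. Hence $\mathbb P(B)=o(1/\lambda)$. Since $N_n(j)\le W+U_j(x_0,\lambda)$, Lemma 5(i) gives

$$\mathbb E[(N_n(j)-\tau^+)^+]\le C\lambda\,\mathbb P(B)+\mathbb E[(W-\lambda)^+]+C\,\mathbb P(B)^{1/2}\to0.$$

*Step 3: too few draws.* Suppose that $N_n(j)<\tau^-$. By (1), $q_j(t)\ge\theta^*+\varepsilon$ during the last $\lceil\sqrt n\rceil$ rounds. The arm $i$ drawn at any of these rounds thus has index at least $\theta_i+\varepsilon$, and so

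$$\sqrt n\le\sum_iU_i(\theta_i+\varepsilon,\lambda).$$

By Lemma 5(i) and Markov's inequality, this has probability $O(\lambda^7/\sqrt n)$. As $\|\tau^-\|_2=O(\lambda)$, the Cauchy–Schwarz inequality gives $\mathbb E[(\tau^--N_n(j))^+]\to0$. ∎

## 5 Examples and conclusions

For Bernoulli means in $(0,1)$ and uniform priors, the density $w_j$ is the variance function, and

$$\beta_j=\log\frac{\mu^*(1-\mu^*)\sqrt{d_j}}{\Delta_j\sqrt{2\pi\mu_j(1-\mu_j)}}.$$

When $\mu^*\le1-\delta$, inequality (2) shows that $\beta_j$ is within a constant of $\frac12\log(\mu^*/\mu_j)$, and this constant depends on $\delta$ only. We also have $\rho_j+\Phi_j\ge0$. So for $f(t)=t(\log n)^c$ with $c\ge0$, the bound of Theorem 1 is attained on each such problem as $n\to\infty$, up to the value of $C(\delta)$.

The two problems simulated in [9] behave differently. For the means $0.1/0.2$, the steps $-\log2$ and $\log(9/8)$ of the walk are incommensurable, so

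$$d_j\mathbb E[N_n(j)]-\log n-(c-\tfrac12)\log\log n$$

converges. For $0.45/0.55$, the steps are $\pm h$ with $h=\log(11/9)$. The same quantity then has no limit, and oscillates around $\beta_j-\frac12+\frac h2\approx-1.67$.

Two of the restrictions cannot simply be dropped. The constant in Theorem 1 must depend on $\delta$, because $d_j\to\infty$ as $\mu^*\to1$, while arm $j$ may be the first one drawn. In Theorem 2(a), a value $c\le-1$ would make the initial ties force $\lfloor(\log n)/K\rfloor$ draws of every arm, which exceeds the Lai–Robbins rate when $d_j>K$.

The $o(1)$ term in Theorem 2 is not claimed to be uniform over problems. Theorem 1 is uniform, but it is not a minimax statement: for gaps polynomially small in $n$, exploration rates that decrease with the number of draws, as in Lai [11], replace $\log n$ by $\log(n\Delta_j^2)$.

Finally, the variables compared in Theorem 2 are integers, so they are equal with probability tending to 1. Under its assumptions, the numbers of draws of the suboptimal arms thus asymptotically coincide with the lengths of independent sequential tests, each run as if $\theta^*$ were known.
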